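# Global Sensitivity Analysis for MAP Inference under Coupled Perturbations and beyond Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

De Bock, de Campos and Antonucci showed how to check whether a MAP configuration is robust when each factor of a graphical model is perturbed separately, at a cost exponential in the treewidth. We extend their criterion to arbitrary compact sets of models. With factor entries scaled to $[0,1]$ and an entrywise tolerance $\gamma$, it suffices to examine local changes of the configuration, and for every graph we determine the required locality up to a factor of two in a boundary ratio. For polytopes of models, which can express shared parameters, this gives a polynomial-time test for each fixed $\gamma$ on chains and on bounded-degree graphs excluding a fixed minor. Under a circuit form of Gap-ETH, we characterise the classes of structures that admit such tests, for bounded scopes and domains and two factors per scope. For separate rectangular or contamination perturbations of planar models with $q$-valued variables, we compute the critical perturbation threshold to precision $\delta$ in $q^{O(\ln(1/\delta)/\delta)}$ arithmetic operations per factor. Under Gap-ETH, this dependence on $\delta$ is optimal.

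## 1 Introduction

The parameters of a *probabilistic graphical model* (PGM) are rarely known exactly. *Sensitivity analysis* (SA) of a *maximum a posteriori* (MAP) configuration asks whether that configuration remains the unique optimum for all plausible parameter values. Chan and Darwiche [7] studied changes of one parameter. De Bock, de Campos and Antonucci [8, Theorem 2] allowed all parameters to change at once, and reduced the question to a second best MAP query. We remove two restrictions of their theorem, at the price of a tolerance.

The first concerns *separate* versus *coupled* perturbations. In [8], the set of models must be a Cartesian product, with one set for each factor. This excludes a stationary hidden Markov model, whose transition factors are all the same uncertain table. The extension to credal circuits in [18] also works with locally specified sets.

The second concerns *treewidth*. The second best MAP query is as hard as MAP inference, and junction trees answer it in time exponential in the treewidth. Algorithms for stability radii likewise rely on solving the underlying optimisation problem [6], and the stability check for Potts models in [15] solves an integer program.

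Baker's layering technique [3] yields approximate MAP configurations on planar and minor-free graphs [12, 13]. Its error there scales with the whole model, which is too coarse to certify robustness. Closer to our work, [2, 5] solve perturbation-stable instances of certain planar graph problems by charging the error only to the part where two solutions differ. We use the same charging idea. Those algorithms certify optimality for *some* nearby instance, whereas we must certify it for *every* model in a given set, with arbitrary factors that may contain zeros.

**Example 1.** *Two Boolean variables are forced to be equal. Their unary factors both give weight $.6$ to state $0$, and give weights $t$ and $1-t$ to state $1$, where $t\in[.2,.8]$. The configuration $(0,0)$ is robust, because $t(1-t)\le .25<.36$. Perturbing the two factors separately gives $(1,1)$ a weight of up to $.64$, and so raises a false alarm.*

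*Next, take a long Boolean chain whose factors are equality indicators. The all-zero configuration ties with the all-one configuration, but every partial change has weight zero. Now add $.1$ to every entry that the all-zero configuration does not use. Changing an interior window of $50$ variables then has weight $.1^2\cdot1.1^{49}>1$. A small tolerance has made the lack of robustness visible in a window whose length does not depend on the chain.*

We prove that this last phenomenon is general, and that it determines the complexity of SA under coupled perturbations. Section 2 fixes the problem. Section 3 gives the main theorem, which contains the criterion of [8] as its zero-tolerance case. Section 4 derives algorithms, Section 5 gives lower bounds, and Section 6 concludes. All proofs are in the supplementary material.

## 2 MAP Inference and its Robustness

Let $X_1,\dots,X_n$ be finite variables with at least two values each. A *structure* $H$ is a list of non-empty scopes $I_1,\dots,I_m$ covering $[n]$, possibly with repetitions. Its *graph* joins two variables if they share a scope. A *model* $\Phi$ assigns a nonnegative factor $\phi_k$ to each scope. We write $\phi_k(\mathbf x)$ for $\phi_k(\mathbf x_{I_k})$ and let $W_\Phi(\mathbf x):=\prod_k\phi_k(\mathbf x)$. Evidence is substituted into the factors, and factors left without variables are dropped.

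A *family* $\Psi$ is any non-empty compact set of models on $H$. After rescaling the factors, we may assume that all entries lie in $[0,1]$. We are given a configuration $\tilde{\mathbf x}$, and call it *robust* for $\Psi$ if
$$W_\Phi(\tilde{\mathbf x})>W_\Phi(\mathbf x)\quad\text{for all }\Phi\in\Psi\text{ and all }\mathbf x\ne\tilde{\mathbf x}.$$

For a *product family* $\Psi=\times_k\psi_k$, Theorem 2 of [8] states that this holds if and only if
$$(\forall k)\ \min_{\phi_k\in\psi_k}\phi_k(\tilde{\mathbf x})>0\quad\text{and}\quad\max_{\mathbf x\neq\tilde{\mathbf x}}\prod_k\max_{\phi_k\in\psi_k}\frac{\phi_k(\mathbf x)}{\phi_k(\tilde{\mathbf x})}<1.\tag{RMAP}$$

No efficient exact test can be expected for general families: for polytopes, deciding robustness is coNP-hard already on binary chains (Section 5). We therefore allow a tolerance. Let $\Psi^\gamma$ be the set of models whose entries are all within $\gamma$ of those of some member of $\Psi$. A *$\gamma$-test* is an algorithm that accepts if $\tilde{\mathbf x}$ is robust for $\Psi^\gamma$ and rejects if it is not robust for $\Psi$. In the remaining case it may do either. Acceptance thus always proves robustness, and rejection proves that an arbitrarily placed change of at most $\gamma$ per entry suffices to destroy it.

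## 3 PGMs and Local Robustness Verification

### 3.1 Blocks and Their Boundaries

For $T\subseteq S\subseteq[n]$, let
$$N(T):=\{k: I_k\cap T\neq\emptyset\}\quad\text{and}\quad\partial_ST:=N(T)\cap N(S\setminus T).$$
These are the factors that $T$ touches and those that it shares with the rest of $S$. Let $D(\mathbf x):=\{i:x_i\ne\tilde x_i\}$ and $N(\mathbf x):=N(D(\mathbf x))$.

A *block system* $\mathcal U$ is a collection of subsets that covers $[n]$. A set is *local* if it is non-empty and contained in a block, and $\mathbf x$ is local if $D(\mathbf x)$ is. The *boundary ratio* of $\mathcal U$ is
$$\eta(\mathcal U):=\max_{\emptyset\ne S\subseteq[n]}\ \min_{\text{local }T\subseteq S}\frac{|\partial_ST|}{|N(T)|}.$$
This is a finite version of the Følner-type condition known as uniform local amenability [4]. We compare it with the increasing function
$$h(\gamma):=\frac{\ln(1+\gamma)}{\ln(1+1/\gamma)},\qquad h(0):=0.$$
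For $0<\gamma\le1/2$ we have $h(\gamma)=\Theta(\gamma/\ln(1/\gamma))$.

### 3.2 Evaluating Robustness With Respect to an Arbitrary Family

Consider the following condition, whose first part is checked first:
$$(\forall k)\ \min_{\Phi\in\Psi}\phi_k(\tilde{\mathbf x})>0\quad\text{and}\quad\max_{\text{local }\mathbf x}\ \max_{\Phi\in\Psi}\prod_{k\in N(\mathbf x)}\frac{\phi_k(\mathbf x)+\gamma}{\phi_k(\tilde{\mathbf x})}<1.\tag{LMAP$_\gamma$}$$

**Theorem 1.** *Let $\mathcal U$ be a block system on a structure $H$, and let $\gamma\in[0,1]$.*

*(a) If $\eta(\mathcal U)\le h(\gamma)/2$, then for every family $\Psi$ with entries in $[0,1]$ and every $\tilde{\mathbf x}$,*
$$\tilde{\mathbf x}\text{ is robust for }\Psi^\gamma\ \Longrightarrow\ (\mathrm{LMAP}_\gamma)\ \Longrightarrow\ \tilde{\mathbf x}\text{ is robust for }\Psi.$$

*(b) If $\eta(\mathcal U)>h(\gamma)$, then there is a model $\Phi$ on $H$, with binary variables, and a MAP configuration $\tilde{\mathbf x}$ that satisfies $(\mathrm{LMAP}_\gamma)$ for $\Psi=\{\Phi\}$ but is not robust.*

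For $\mathcal U=\{[n]\}$ and $\gamma=0$, the three statements in (a) are equivalent. If $\Psi$ is also a product family, the inner maximum factorises and we recover (RMAP). For smaller blocks, the tolerance depends only on $\eta(\mathcal U)$. It does not depend on the number of variables, the sizes of domains or scopes, or the smallest entry of a factor. By (b), the hypothesis is necessary up to a factor of two for every structure and every block system.

## 4 Global SA in PGMs

### 4.1 Global SA under Coupled Perturbations

Without a product structure, we use blocks that touch few factors. Let $s_H(\eta)$ be the least $s$ such that every non-empty $S\subseteq[n]$ contains a non-empty $T$ with
$$|N(T)|\le s\quad\text{and}\quad|\partial_ST|\le\eta|N(T)|.$$
Taking $T=S$ shows that $s_H(\eta)\le m$. A *polytope* is a family described by rational linear inequalities on the entries, possibly with auxiliary variables. Let $Q$ be the largest number of entries of a factor.

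**Theorem 2.** *Given a polytope $\Psi$ with entries in $[0,1]$, a rational $\gamma\in(0,1]$ and an integer $s\ge s_H(h(\gamma/2)/2)$, a $\gamma$-test can be carried out with at most*
$$m+n\,(16Q/\gamma^2)^s$$
*linear programs over $\Psi$. When it rejects, the test returns a model in $\Psi^\gamma$ and a configuration $\mathbf x\ne\tilde{\mathbf x}$ whose weight in that model is at least that of $\tilde{\mathbf x}$.*

**Corollary 1.** *Suppose that each variable occurs in a bounded number of factors, and let $\gamma\le1/2$. Then $n\,(Q/\gamma)^{O(\ln(1/\gamma)/\gamma)}$ linear programs suffice if the graph is a path, and $n\,(Q/\gamma)^{O(\ln^2(1/\gamma)/\gamma^2)}$ suffice if it excludes a fixed minor.*

For fixed $\gamma$, these tests run in polynomial time. They apply to stationary hidden Markov models and to image grids with shared potentials, under any linear constraints on the shared tables. The tolerance is entrywise, so the model returned on rejection satisfies the sharing constraints only approximately.

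### 4.2 Global SA in MRFs and BNs under Separate Perturbations

For product families we can use large blocks of small treewidth, and need no bound on the degree. The local computations are the minima in (RMAP) and the numbers
$$\beta^\gamma_k(\mathbf x):=\max_{\phi_k\in\psi_k}\frac{\phi_k(\mathbf x)+\gamma}{\phi_k(\tilde{\mathbf x})}\quad\text{for }k\in N(\mathbf x).$$

Two parametrised families $\Psi_\epsilon$, $\epsilon\in[0,1]$, are used in [8]. The *rectangular* perturbation of a Markov random field (MRF) moves each entry by at most $\epsilon$, keeping it nonnegative. Here we take the original entries in $[0,1]$ and the unit $\Delta$ of [8] equal to $1$. The *contamination* of a Bayesian network (BN) mixes each conditional distribution with an arbitrary one, which receives weight $\epsilon$. The corresponding values of $\beta_k^0(\mathbf x)$ are [8, Section 4]
$$\frac{\phi_k(\mathbf x)+\epsilon}{\phi_k(\tilde{\mathbf x})-\epsilon}\qquad\text{and}\qquad\frac{\phi_k(\mathbf x)+\epsilon/(1-\epsilon)}{\phi_k(\tilde{\mathbf x})}.\tag{1}$$
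The *critical threshold* $\epsilon^*$ is the infimum of the levels $\epsilon$ at which $\tilde{\mathbf x}$ is not robust.

**Theorem 3.** *Let the graph of $H$ exclude a fixed minor, let every variable have at most $q$ values, and let $\gamma,\delta\in(0,1/2]$. After a graph partitioning step that takes polynomial time, or linear time for planar graphs, the following hold.*

*(a) For every product family with entries in $[0,1]$, a $\gamma$-test takes $q^{O(\ln(1/\gamma)/\gamma)}(n+m)$ arithmetic operations, given the local computations.*

*(b) For rectangular and contamination perturbations, an interval of length at most $\delta$ containing $\epsilon^*$ can be found in $q^{O(\ln(1/\delta)/\delta)}(n+m)$ arithmetic operations.*

The bisection in [8] also returns such an interval, but on a square grid its junction trees have cost $q^{\Theta(\sqrt n)}$. Part (b) also gives an *exact* robustness test at a prescribed level $\epsilon$: halve $\delta$ until the interval excludes $\epsilon$. This stops once $\delta<|\epsilon-\epsilon^*|$. Interleaved with the algorithm of [8], it always terminates and is never slower by more than a constant factor.

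## 5 Lower Bounds

Fix constants $B\ge2$ and $\sigma_0\in(0,1]$. A *gap formula* is a 3-CNF formula in $p$ variables, each occurring in at most $B$ clauses, that is either satisfiable or *far*. Far means that every assignment falsifies at least $\sigma_0p$ clauses.

Gap-ETH [10, 16] asserts that, for suitable $B$, $\sigma_0$ and $\kappa>0$, the two cases cannot be distinguished in time $2^{\kappa p}$. The bound on occurrences costs only a linear blow-up [19]. We assume the hypothesis for randomised algorithms. Its *circuit form*, a stronger assumption, says that for all sufficiently large $p$ no circuit of size $2^{\kappa p}$ distinguishes the cases.

Write $2H$ for the structure $H$ with every scope listed twice. Then $s_{2H}=2s_H$. A set $S$ *witnesses* $s_H(\eta)>s$ if it is non-empty and every non-empty $T\subseteq S$ with $|N(T)|\le s$ has $|\partial_ST|>\eta|N(T)|$. The next result is unconditional, and embeds a hard problem in any structure for which $s_H$ is large.

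**Theorem 4.** *For all $r$, $B$ and $\sigma_0$ there are constants $\gamma_0>0$ and $C\ge1$ with the following property. Let $0<\gamma\le\gamma_0$ and $\eta:=9\gamma/\ln(1/\gamma)$. Let $H$ have scopes of size at most $r$, and let $S$ witness $s_H(\eta)>s$, where $s\ge C(p+\ln n)$.*

*From $H$, $S$, a map $\chi:N(S)\to[p]$ and a gap formula in $p$ variables, one can construct in polynomial time a polytope $\Psi$ of binary models on $2H$, all having $\tilde{\mathbf x}=\mathbf 0$ as a MAP configuration, such that:*

*(i) if the formula is satisfiable, then $\tilde{\mathbf x}$ is not robust for $\Psi$;*

*(ii) for at least two thirds of the maps $\chi$, every far formula makes $\tilde{\mathbf x}$ robust for $\Psi^\gamma$.*

The same construction shows that exact robustness is coNP-hard for polytopes on binary chains. It also shows that the exponents in Corollary 1 are optimal up to a factor $\ln(1/\gamma)$.

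**Corollary 2.** *Assume Gap-ETH, and consider polytopes of binary models with two factors per edge. No $\gamma$-test has running time $2^{o(\ln(1/\gamma)/\gamma)}$ on paths, or $2^{o(\ln^2(1/\gamma)/\gamma^2)}$ on square grids, up to factors polynomial in the input size.*

Theorems 2 and 4 together classify all classes of structures with bounded scopes. No closure property of the class is needed.

**Theorem 5.** *Let $\mathcal H$ be a class of structures with bounded scope size and $m\ge2$. Consider polytopes of models on the structures $2H$, $H\in\mathcal H$, with at most $q$ values per variable, where $q\ge2$ is fixed. Assume the circuit form of Gap-ETH. Then a polynomial-time $\gamma$-test exists for every fixed $\gamma>0$ if and only if*
$$\text{for every }\eta>0,\qquad s_H(\eta)=O(\ln m)\ \text{ on }\mathcal H.$$
*The "if" direction is unconditional.*

Treewidth is therefore not the relevant parameter for coupled perturbations. Grids are tractable although their treewidth is unbounded. Stars are not, since $s_H$ is at least the number of factors containing any one variable.

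Finally, the exponent for separate perturbations is optimal including its logarithm. The proof lays out a gap formula on a grid, an approach that goes back to Marx's lower bounds for planar approximation schemes [17].

**Theorem 6.** *Under Gap-ETH, no algorithm finds an interval of length $\delta$ containing $\epsilon^*$ in time $2^{o(\ln(1/\delta)/\delta)}$ times a polynomial in the input size. This holds for both rectangular and contamination perturbations, on square grids with five values per variable, even if $\tilde{\mathbf x}$ is promised to be the unique MAP configuration.*

## 6 Conclusions

Up to an entrywise tolerance, robustness of a MAP configuration is a local property for any compact family of models, and the boundary ratio measures how local it is. This yields tests for coupled perturbations and for graphs of large treewidth, with conditional lower bounds that match or nearly match them. The results are theoretical: the dependence on the tolerance is exponential, and we report no experiments. We leave open the logarithmic gap between Corollaries 1 and 2, and the analogue of Theorem 5 for product families.

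---

# Supplementary Material

A set of variables is *connected* if it induces a connected subgraph of the graph of $H$. No scope meets two components of a set $T$, so the components of $T$ partition $N(T)$.

## A Proof of Theorem 1

Write $\eta:=\eta(\mathcal U)$.

**Part (a).** Suppose that $\tilde{\mathbf x}$ is robust for $\Psi^\gamma$. Then $W_\Phi(\tilde{\mathbf x})>0$ on $\Psi$, so the first part of $(\mathrm{LMAP}_\gamma)$ holds by compactness. Given $\Phi\in\Psi$, add $\gamma$ to all entries other than those selected by $\tilde{\mathbf x}$. The new model lies in $\Psi^\gamma$, and its ratio $W(\mathbf x)/W(\tilde{\mathbf x})$ is the product in $(\mathrm{LMAP}_\gamma)$. That product is therefore below $1$, and so is its maximum, by compactness.

Now suppose that $(\mathrm{LMAP}_\gamma)$ holds, but that $W_\Phi(\mathbf x)\ge W_\Phi(\tilde{\mathbf x})>0$ for some $\Phi\in\Psi$ and $\mathbf x\ne\tilde{\mathbf x}$. Let $S_0:=D(\mathbf x)$. While $S_{j-1}\ne\emptyset$, choose a local $T_j\subseteq S_{j-1}$ with $|\partial_{S_{j-1}}T_j|\le\eta|N(T_j)|$, and let $S_j:=S_{j-1}\setminus T_j$. The pieces $T_j$ partition $S_0$.

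For $k\in N(S_0)$, let $c_k\ge1$ be the number of pieces that meet $I_k$. Put
$$A:=\sum_kc_k=\sum_j|N(T_j)|\quad\text{and}\quad A':=\sum_{k:\,c_k\ge2}c_k.$$
The index $k$ lies in $\partial_{S_{j-1}}T_j$ for each piece that meets $I_k$ except the last. Hence $\sum_k(c_k-1)\le\eta A$, and
$$A'\le2\sum_k(c_k-1)\le2\eta A\le h(\gamma)A.\tag{2}$$

Let $\mathbf x^j$ agree with $\mathbf x$ on $T_j$ and with $\tilde{\mathbf x}$ elsewhere. It is local, so
$$G_j:=\prod_{k\in N(T_j)}\frac{\phi_k(\mathbf x^j)+\gamma}{\phi_k(\tilde{\mathbf x})}<1.$$
We bound $\prod_jG_j$ from below, one factor at a time, using that all entries are at most $1$.

- If $c_k=1$, the only relevant $\mathbf x^j$ agrees with $\mathbf x$ on $I_k$. Factor $k$ contributes at least $(1+\gamma)\,\phi_k(\mathbf x)/\phi_k(\tilde{\mathbf x})$.
- If $c_k\ge2$, factor $k$ contributes at least $\gamma^{c_k}/\phi_k(\tilde{\mathbf x})^{c_k}\ge\gamma^{c_k}\phi_k(\mathbf x)/\phi_k(\tilde{\mathbf x})$.

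For $\gamma>0$, this gives
$$\prod_jG_j\ge(1+\gamma)^{A-A'}\gamma^{A'}\,\frac{W_\Phi(\mathbf x)}{W_\Phi(\tilde{\mathbf x})}\ge\frac{(1+\gamma)^A}{(1+1/\gamma)^{A'}}\ge1,$$
where the last step is (2). For $\gamma=0$, (2) gives $A'=0$, and again $\prod_jG_j\ge1$. This is a contradiction.

**Part (b).** Let $S$ attain the maximum that defines $\eta$, let $\tilde{\mathbf x}:=\mathbf 0$, and let $\mathbf 1_S$ be the indicator vector of $S$. Set $\phi_k(\mathbf x):=1$ if $\mathbf x$ agrees on $I_k$ with $\mathbf 0$ or with $\mathbf 1_S$, and $\phi_k(\mathbf x):=0$ otherwise. Both $\mathbf 0$ and $\mathbf 1_S$ are MAP configurations, so $\mathbf 0$ is not robust.

Take a local $\mathbf x$, and let $v:=|N(\mathbf x)|$ and $T:=D(\mathbf x)\cap S$. If $k\in N(\mathbf x)$ and $\phi_k(\mathbf x)=1$, then $k\in N(T)\setminus\partial_ST$. As $T$ is empty or local, there are at most $(1-\eta)|N(T)|\le(1-\eta)v$ such indices. So $b\ge\eta v>h(\gamma)v$ of the factors vanish at $\mathbf x$. The product in $(\mathrm{LMAP}_\gamma)$ is $(1+\gamma)^{v-b}\gamma^b$, which is less than $1$. $\square$

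## B Proofs of Theorem 2 and Corollary 1

**Theorem 2.** First minimise each $\phi_k(\tilde{\mathbf x})$ over $\Psi$. If a minimum is zero, reject and return the minimiser with any $\mathbf x\ne\tilde{\mathbf x}$.

Call $\mathbf x$ a *candidate* if $D(\mathbf x)$ is non-empty and connected and $|N(\mathbf x)|\le s$. To list the candidates, choose a root in $D(\mathbf x)$. Then repeatedly take the first unvisited scope containing a variable known to be in $D(\mathbf x)$, and branch on $\mathbf x_{I_k}$. This visits exactly $N(\mathbf x)$ and determines $\mathbf x$. There are thus at most $nQ^s$ candidates.

Let $K:=\lceil2/\gamma\rceil$. For each candidate, consider all choices of $a_k,b_k\in\{0,1/K,\dots,1\}$, $k\in N(\mathbf x)$, such that
$$\prod_k(a_k+\gamma)\ge\prod_k\max\{b_k-\gamma,0\}.\tag{3}$$
For each choice, check whether some $\Phi\in\Psi$ has $\phi_k(\mathbf x)\ge a_k$ and $\phi_k(\tilde{\mathbf x})\le b_k$ for all $k\in N(\mathbf x)$. Reject if one of these linear programs is feasible, and accept otherwise. Since $K+1\le4/\gamma$, the number of programs is as claimed.

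Suppose that a program has a solution $\Phi$. For $k\in N(\mathbf x)$, raise $\phi_k(\mathbf x)$ by $\gamma$ and lower $\phi_k(\tilde{\mathbf x})$ by $\gamma$, stopping at zero. The new model lies in $\Psi^\gamma$, and by (3) it gives $\mathbf x$ at least the weight of $\tilde{\mathbf x}$.

Conversely, suppose that $\tilde{\mathbf x}$ is not robust for $\Psi$ and that all the minima are positive. Apply Theorem 1(a) with tolerance $\gamma/2$ and the blocks $\{T:|N(T)|\le s\}$. It gives $\Phi\in\Psi$ and $\mathbf x\neq\tilde{\mathbf x}$ with $|N(\mathbf x)|\le s$ and
$$\prod_{k\in N(\mathbf x)}\frac{\phi_k(\mathbf x)+\gamma/2}{\phi_k(\tilde{\mathbf x})}\ge1.$$
This product splits over the components of $D(\mathbf x)$, so we may take $\mathbf x$ to be a candidate. Round $\phi_k(\mathbf x)$ down to $a_k$ and $\phi_k(\tilde{\mathbf x})$ up to $b_k$. Since $1/K\le\gamma/2$, condition (3) holds, and $\Phi$ solves the corresponding program. $\square$

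**Corollary 1.** Let each variable lie in at most $d$ scopes. It suffices to show that $s_H(\eta)$ is $O(1/\eta)$ in the first case and $O(1/\eta^2)$ in the second.

On a path, let $L:=\lceil2d/\eta\rceil$ and take a component of $S$. If it has at most $L$ variables, let $T$ be that component, so that $\partial_ST=\emptyset$. Otherwise let $T$ consist of its first $L$ variables, so that $|\partial_ST|\le d$ and $|N(T)|\ge L/2$. In both cases $|N(T)|\le dL$.

For an excluded minor, scopes have bounded size $r$, because they are cliques. By [1], there is a constant $c$ such that, for every $t\ge1$, the subgraph induced by $S$ has a set $Y$ of at most $c|S|/\sqrt t$ vertices whose removal leaves components $T_j$ with at most $t$ vertices. Take $t:=\lceil(2cdr/\eta)^2\rceil$, so that $|Y|\le\eta|S|/(2dr)$. The sets $N(T_j)$ are disjoint, and every factor in $\partial_ST_j$ meets $Y$. Hence
$$\sum_j|\partial_ST_j|\le d|Y|\le\frac{\eta|S|}{2r}\le\eta\,\frac{|S\setminus Y|}{r}\le\eta\sum_j|N(T_j)|.$$
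Some $T_j$ therefore has ratio at most $\eta$, and $|N(T_j)|\le dt$. $\square$

## C Proof of Theorem 3

We use the following theorem [9]. For every $L\ge2$, the vertices of a graph excluding a fixed minor can be partitioned in polynomial time into sets $V_1,\dots,V_L$ such that deleting any one set leaves treewidth $O(L)$. For planar graphs, the breadth-first layers modulo $L$ form such a partition [3, 11]. Tree decompositions of width $O(L)$ can then be found in time $2^{O(L)}n$ [14].

**Part (a).** Let $r$ bound the scope sizes, let $L:=\lceil r+2r/h(\gamma)\rceil$, and take the blocks $[n]\setminus V_j$. For non-empty $S$ we have $\sum_j|N(S\cap V_j)|\le r|N(S)|$, so some $j$ has $|N(S\cap V_j)|\le r|N(S)|/L$. The set $T:=S\setminus V_j$ satisfies
$$|\partial_ST|\le\frac rL|N(S)|\quad\text{and}\quad|N(T)|\ge\Big(1-\frac rL\Big)|N(S)|>0.$$
Hence $\eta(\mathcal U)\le r/(L-r)\le h(\gamma)/2$, and checking $(\mathrm{LMAP}_\gamma)$ is a $\gamma$-test.

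For a product family, the inner maximum is $\prod_k\beta_k^\gamma(\mathbf x)$, where we set $\beta_k^\gamma(\mathbf x):=1$ for $k\notin N(\mathbf x)$. For each $j$, fix the variables of $V_j$ to their values in $\tilde{\mathbf x}$, and maximise this product over $\mathbf x\ne\tilde{\mathbf x}$. One max-product pass on a binary tree decomposition does this, if each message carries an extra bit recording whether some variable in its subtree differs from $\tilde{\mathbf x}$. The total cost is $q^{O(L)}(n+m)$.

**Part (b).** Use these blocks with $\gamma:=\delta/4$. Let $\epsilon_{\mathcal U}\le1$ be the infimum of the levels at which $(\mathrm{LMAP}_0)$ fails for $\Psi_\epsilon$. Robustness implies $(\mathrm{LMAP}_0)$, so $\epsilon^*\le\epsilon_{\mathcal U}$.

Let $0\le\epsilon<\epsilon_{\mathcal U}-2\gamma$. In the rectangular case, halve all factors of $\Psi_\epsilon$ so that their entries lie in $[0,1]$. In the two cases, $\beta_k^\gamma(\mathbf x)$ is then at most
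$$\frac{\phi_k(\mathbf x)+\epsilon+2\gamma}{\phi_k(\tilde{\mathbf x})-\epsilon}\qquad\text{and}\qquad\frac{\phi_k(\mathbf x)+(\epsilon+\gamma)/(1-\epsilon)}{\phi_k(\tilde{\mathbf x})},$$
respectively. Each is at most the corresponding expression in (1) at level $\epsilon+2\gamma$, where $(\mathrm{LMAP}_0)$ holds. So $(\mathrm{LMAP}_\gamma)$ holds at level $\epsilon$, and $\tilde{\mathbf x}$ is robust there by Theorem 1(a).

It follows that $\epsilon_{\mathcal U}-\delta/2\le\epsilon^*\le\epsilon_{\mathcal U}$. As the families are nested, $O(\ln(1/\delta))$ bisection steps locate $\epsilon_{\mathcal U}$ within $\delta/2$. $\square$

## D Proofs of Theorem 4, Corollary 2 and Theorem 5

**Theorem 4.** Let $\sigma:=\sigma_0/B$. Choose $\gamma_0\le\sigma/200$ so small that $\eta\le1$ and $\eta\ln(2^re/\eta)\le\sigma/16$ for all $\gamma\le\gamma_0$.

*The formula as a polytope.* For $z\in[0,1]^p$, give a positive literal the value $z_i$ and a negative literal the value $1-z_i$. Let $Z$ consist of those $z$ for which the three literal values of each clause sum to at least $1$. It contains $(\frac12,\dots,\frac12)$, and its binary points are the satisfying assignments.

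Call $i$ *fractional* for $z$ if $z_i\in[\frac13,\frac23]$. Round $z\in Z$ to a nearest binary point. A falsified clause has all literal values at most $\frac12$ and one of them at least $\frac13$, so it contains a fractional variable. If the formula is far, every $z\in Z$ thus has at least $\sigma p$ fractional coordinates.

*The family.* For $z\in Z$ and $k\in N(S)$, write $u:=z_{\chi(k)}$ and define the two factors on $I_k$ by
$$\phi_k(\mathbf 0)=\frac{1+u}2,\quad\phi_k'(\mathbf 0)=\frac{2-u}2,\qquad\phi_k(\mathbf 1_S)=1,\quad\phi_k'(\mathbf 1_S)=\frac12,$$
with all other entries zero. For $k\notin N(S)$, both factors equal $1$ at $\mathbf 0$ and vanish elsewhere. Let $\Psi$ be the resulting affine image of $Z$. For $k\in N(S)$,
$$\frac{\phi_k(\mathbf 1_S)\phi'_k(\mathbf 1_S)}{\phi_k(\mathbf 0)\phi_k'(\mathbf 0)}=\frac1{1+u(1-u)/2}.\tag{4}$$
This ratio is at most $1$, with equality exactly when $u$ is binary, and it is at most $0.9$ when $\chi(k)$ is fractional. So $\mathbf 0$ is always a MAP configuration, and a satisfying assignment makes $\mathbf 1_S$ tie with it. This proves (i).

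If $H$ is a path with $p$ edges, $S=[n]$ and $\chi$ is a bijection, then only $\mathbf 0$ and $\mathbf 1_S$ have positive weight. By (4), $\mathbf 0$ is then robust exactly when the formula is unsatisfiable. This holds for any 3-CNF formula, and proves the coNP-hardness claim.

*Good maps.* Call a connected non-empty $T\subseteq S$ *tight* if $|\partial_ST|\le\eta|N(T)|$. By the choice of $S$, a tight set has $|N(T)|>s$.

To count the tight sets with $|N(T)|=v$, explore $T$ from a root as in Section B. If a visited $k$ is not in $\partial_ST$, then $I_k\cap T=I_k\cap S$ is already known. Otherwise there are at most $2^r$ possibilities for $I_k\cap T$. So $T$ is determined by its root, the positions of the boundary factors among the $v$ visits, and their intersections with $T$. The number of such sets is at most
$$n\sum_{b\le\eta v}\binom vb2^{rb}\le n\,(2^re/\eta)^{\eta v}\le n\,e^{\sigma v/16}.$$

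Call $\chi$ *good* if, for every tight $T$ and every $J\subseteq[p]$ with $|J|\ge\sigma p$, at least $\sigma|N(T)|/2$ indices $k\in N(T)$ have $\chi(k)\in J$. For a uniformly random $\chi$, the Chernoff bound shows that a given pair $(T,J)$ fails with probability at most $e^{-\sigma|N(T)|/8}$. So $\chi$ fails to be good with probability at most
$$2^pn\sum_{v>s}e^{-\sigma v/16}\le\frac{16}\sigma\,2^pn\,e^{-\sigma s/16}.$$
This is at most $1/3$ when $C$ is large enough in terms of $\sigma$.

*Robustness.* Let $\chi$ be good and the formula far. Take a model within $\gamma$ of the model given by some $z\in Z$, and take $\mathbf x\ne\mathbf 0$. The ratio $W(\mathbf x)/W(\mathbf 0)$ is a product of contributions, one from the pair of factors on each $k\in N(\mathbf x)$. All non-zero entries in $\Psi$ are at least $\frac12$, and $\gamma\le1/10$. There are two cases.

- If $\mathbf x$ agrees with $\mathbf 1_S$ on $I_k$, the contribution is at most (4) times $\big(\frac{1+2\gamma}{1-2\gamma}\big)^2\le e^{9\gamma}$.
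- Otherwise it is at most $\big(\gamma/(\frac12-\gamma)\big)^2\le\gamma$.

Let $T_0:=D(\mathbf x)\cap S$. Every $k\in N(\mathbf x)\setminus N(T_0)$ falls under the second case and contributes less than $1$. It therefore suffices to show that, for each component $T$ of $T_0$, the contributions from $N(T)$ have product less than $1$. Let $v:=|N(T)|$.

If $T$ is not tight, more than $\eta v$ indices lie in $\partial_ST$, and all of these fall under the second case. The product is then less than $e^{9\gamma v}\gamma^{\eta v}=1$.

If $T$ is tight, then $\chi(k)$ is fractional for at least $\sigma v/2$ indices $k\in N(T)$. In either case, such an index contributes at most $0.9\,e^{9\gamma}$. The product is then at most $e^{9\gamma v}\,0.9^{\sigma v/2}$, which is less than $1$ because $\gamma\le\sigma/200$. This proves (ii). $\square$

**Corollary 2.** For large $p$, put $s:=\lceil2Cp\rceil$ and $S:=[n]$, and let $H$ have one scope per edge.

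On a path with $s+2$ vertices, a non-empty $T$ with $|N(T)|\le s$ is a proper subset, so $|\partial_ST|/|N(T)|\ge1/s$. Choose $\gamma$ so that $\eta<1/s$ and $\eta=\Theta(1/s)$. Then $\ln(1/\gamma)/\gamma=9/\eta=O(p)$.

On a square grid of side $\ell:=\lceil\sqrt{2s}\rceil$, a set $T$ with $v:=|N(T)|\le s$ has $v/4\le|T|\le v\le\ell^2/2$. If $T$ contains a full row, then at least $\ell/2$ columns contain a boundary edge, and symmetrically for a full column. Otherwise every row and column that meets $T$ contains one. In all cases $|\partial_ST|\ge\sqrt{|T|}/2\ge\sqrt v/4$. Choose $\gamma$ so that $\eta<1/(4\sqrt s)$ and $\eta=\Theta(1/\sqrt s)$. Then $\ln^2(1/\gamma)/\gamma^2=O(p)$.

In both settings $n=O(p)$, so Theorem 4 applies. With a random $\chi$, a test as in the statement would decide gap formulas in time $2^{o(p)}$ with error probability at most $1/3$. $\square$

**Theorem 5.** If the condition holds, apply Theorem 2 with $s=O(\ln m)$. As $Q$ and $\gamma$ are fixed, this takes polynomial time.

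Otherwise, $s_H(\eta')/\ln m$ is unbounded on $\mathcal H$ for some $\eta'>0$. Choose a rational $\gamma\le\gamma_0$ with $\eta=9\gamma/\ln(1/\gamma)\le\eta'$. Since $s_H(\eta)\ge s_H(\eta')$, there is a sequence of structures along which $s:=s_H(\eta)-1$ satisfies $s/\ln m\to\infty$.

Put $p:=\lfloor s/(2C)\rfloor\le m$. Since $n\le rm$, we eventually have $s\ge C(p+\ln n)$. Hard-wire $H$, a witnessing set $S$ and a good map $\chi$. A polynomial-time $\gamma$-test then yields circuits of size $m^{O(1)}=2^{o(p)}$ for gap formulas, for infinitely many $p$. This contradicts the circuit form of Gap-ETH. $\square$

## E Proof of Theorem 6

Take a gap formula with $p$ large. We may take $\sigma_0$ rational. Put
$$\ell:=Bp,\qquad\theta:=\frac{\sigma_0}{B(B+1)},\qquad\epsilon_1:=\frac{\theta\lfloor\ln\ell\rfloor}{100\,\ell}.$$

*The model.* In an $\ell\times\ell$ grid, assign a row to each variable and a column to each clause. Any remaining rows and columns are dummies. A cell either has the value $\bot$ or is *active*, with a value $(a,u)\in\{0,1\}^2$.

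A horizontal edge between active cells is *consistent* if their bits $a$ agree. Along the column of a clause, $u$ records whether a bit $a$ seen so far satisfies the clause. A vertical edge between active cells is consistent if it updates $u$ correctly. The top edge also checks the initial value of $u$, and the bottom edge also checks that the final value is $1$. In dummy columns, all edges between active cells are consistent.

An edge factor equals $1$ if both ends are $\bot$, and $1-\epsilon_1/4$ if the edge is consistent. Otherwise it equals $0$, and the edge is *violated*. The configuration $\tilde{\mathbf x}$ with all cells equal to $\bot$ is the unique MAP configuration.

For contamination, make the cells roots of a BN with uniform priors. Give each edge an observed binary child whose likelihood is the edge factor. After the evidence is substituted, the graph is again the grid.

*Satisfiable formulas.* A satisfying assignment gives an entirely active configuration with no violated edge. At level $\epsilon_1/4$, all its ratios in (1) are at least $1$. Hence $\epsilon^*\le\epsilon_1/4$.

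*Far formulas.* Let $\mathbf x\ne\tilde{\mathbf x}$ have $v$ edges with an active end, of which $t$ are violated. We claim that
$$t\ge\frac{\theta v}{4\ell}.\tag{5}$$
If $t\ge\theta\ell$, this follows from $v\le2\ell^2$. Suppose that $t<\theta\ell$, and call a row or column *clean* if none of its own edges is violated. At most $t<\ell$ lines are not clean. Each clean line is entirely active or entirely $\bot$. Clean rows and clean columns both exist and cross each other, so all clean lines have the same type.

If they are active, read an assignment from the clean rows and complete it arbitrarily. It satisfies every clause whose column is clean and whose variables have clean rows. So it falsifies at most $(B+1)t<\sigma_0p$ clauses, which is impossible.

The clean lines are therefore $\bot$, and each active cell lies in a row and a column that are both not clean. There are at most $t^2$ such cells, so $v\le4t^2\le4\ell t$. This proves (5).

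Now evaluate (1) at level $\epsilon_1\le1/4$. In both models, a violated edge has ratio at most $2\epsilon_1$. In the MRF, every other edge with an active end has ratio at most $e^{3\epsilon_1}$. In the BN, every such edge has ratio at most $e^{2\epsilon_1}$, and each of the at most $v$ active cells has a prior ratio of at most $e^{10\epsilon_1}$. The product of all ratios is thus at most
$$e^{12\epsilon_1v}(2\epsilon_1)^t.$$
For large $\ell$ we have $\ln(1/(2\epsilon_1))\ge\frac12\ln\ell$. By (5), the logarithm of this bound is then at most $(0.12-0.125)\,\theta v\ln\ell/\ell<0$. So (RMAP) holds at level $\epsilon_1$, and $\epsilon^*\ge\epsilon_1$.

An interval of length $\delta:=\epsilon_1/2$ containing $\epsilon^*$ therefore distinguishes satisfiable from far formulas. The model has size polynomial in $p$, and $\ln(1/\delta)/\delta=O(p)$. An algorithm as in the statement would run in time $2^{o(p)}$, contradicting Gap-ETH. $\square$
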